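# THE NUMBER OF STEEPEST DESCENT ITERATIONS FOR INTEGRALLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steepest descent over the neighborhood $\{-1,0,1\}^n$ for an integrally convex function whose effective domain has $\ell_\infty$-size at most $K$. The algorithm terminates in $\mathrm O(n^23^nK)$ iterations, regardless of the function values and of how ties are broken. Conversely, for all sufficiently large $n$ and $K$, there is an instance on which it takes $2^{\Omega(n)}K$ iterations without meeting a tie. For such $n$ and $K$, the worst-case number of iterations is therefore $2^{\Theta(n)}K$ under every tie-breaking rule.

**Key words.** discrete optimization, integrally convex function, steepest descent algorithm, iteration complexity, total unimodularity

**AMS subject classifications.** 90C10, 90C25, 90C60

## 1. Introduction.

Integrally convex functions, introduced by Favati and Tardella [2], include the M-convex and L-convex functions and most other classes studied in discrete convex analysis [6, 11]. A point minimizes such a function as soon as no move by a $\{-1,0,1\}$-vector improves it, so steepest descent is the most direct method of minimization.

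Murota [7] proved that, with suitable tie-breaking rules, the steepest descent algorithms for M-convex and L-convex functions take a number of iterations linear in the size of the effective domain. Sharper and exact counts were later obtained by Kolmogorov and Shioura [3], Murota and Shioura [8], and Shioura [14]. The last section of [7] formulates a steepest descent scheme for all integrally convex functions, but gives no bound on its number of iterations.

Such bounds have since been found for subclasses. Tamura and Tsurumi [15] showed that, for directed discrete midpoint convex functions, the number of moves equals the $\ell_\infty$-distance to the set of minimizers. Moriguchi, Murota, Tamura, and Tardella [5] had proved this for discrete midpoint convex functions, using a larger neighborhood. For a general integrally convex function in $n$ variables with a domain of $\ell_\infty$-size $K$, the only earlier bound known to us that is independent of the function values is $(K+1)^n$, obtained by counting points. Counting is also how the descent routine is analyzed in the scaling algorithm of [4, 11].

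In this paper we determine the worst case of the scheme up to the constant in the exponent.

- Every run takes $\mathrm O(n^23^nK)$ iterations (Theorem 2.7). Thus the linear dependence on the size of the domain holds for the whole class. If the domain is unbounded but a minimizer exists, the number of iterations is linear in the distance to it for each fixed $n$ (Theorem 2.8).
- For all sufficiently large $n$ and $K$, some instance requires $2^{\Omega(n)}K$ iterations, with a unique steepest direction in each (Theorem 3.1). Hence no tie-breaking rule gives a bound polynomial in $n$ and $K$.

These results concern the scheme itself. For fixed $n$, the scaling algorithm of [4] minimizes the function with $\mathrm O(\log K)$ evaluations. The lower bound is also different from the familiar fact that a single iteration may need exponentially many evaluations: it holds even if steepest directions are supplied free of charge.

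The upper bound rests on a rounding lemma (Lemma 2.5), suggested by the coordinatewise construction of integral subgradients of Murota and Tamura [9, 10]. For indicator functions the lemma follows from their Fenchel duality theorem [10], whereas we need it for arbitrary real values. The lower bound uses many nearly disjoint sets under a common capacity constraint, a device that appears, for example, in the matroids of Balcan and Harvey [1].

We use the following notation. Let $V$ be a set of cardinality $n$ and put $E=\{-1,0,1\}^V$. For $X\subseteq V$, the characteristic vector is $\chi_X$, and $x(X)=\sum_{v\in X}x(v)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is assumed to have a nonempty effective domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. Its $\ell_1$-size and $\ell_\infty$-size are

$$K_f=\sup_{x,y\in\operatorname{dom}f}\|x-y\|_1,\qquad K_f^\infty=\sup_{x,y\in\operatorname{dom}f}\|x-y\|_\infty .$$

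A *path* is a finite sequence of integer vectors whose consecutive differences belong to $E$.

## 2. Upper bound.

For $y\in\mathbf R^V$ let $N(y)=\{z\in\mathbf Z^V\mid \|z-y\|_\infty<1\}$, and define

$$\tilde f(y)=\min\Big\{\sum_{z\in N(y)}\mu_zf(z)\ \Big|\ \sum_z\mu_zz=y,\ \sum_z\mu_z=1,\ \mu\ge0\Big\}.$$

The function $f$ is *integrally convex* if $\tilde f$ is convex. This property is preserved by restriction to an integer box. It is also preserved by adding a separable convex function, since such a function is affine on each $N(y)$. Throughout this section $f$ is integrally convex.

LEMMA 2.1 (see [2], [6, Theorem 3.21]). *A point $x\in\operatorname{dom}f$ minimizes $f$ if and only if $f(x)\le f(x+d)$ for all $d\in E$.*

The scheme of [7, section 4.2] can be written as follows.

STEEPEST DESCENT FOR AN INTEGRALLY CONVEX FUNCTION $f$.

S0: Start from $x:=x^\circ\in\operatorname{dom}f$.
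S1: Choose $d\in E$ for which $f(x+d)$ is least.
S2: If $f(x+d)=f(x)$, output $x$ and stop.
S3: Replace $x$ by $x+d$ and return to S1.

By an *iteration* we mean an execution of step S3. We begin with two lemmas on paths.

LEMMA 2.2. *For $x\in\operatorname{dom}f$ and $y\in\arg\min f$, there is a path from $x$ to $y$, of at most $\|x-y\|_1$ steps, along which $f$ is nonincreasing.*

*Proof.* Suppose $x\ne y$, and put $w=x+\eta(y-x)$ with $0<\eta<1/\|y-x\|_\infty$. Then $\tilde f(w)\le f(x)$. Since $w\neq x$, some $x'\in N(w)\setminus\{x\}$ satisfies $f(x')\le f(x)$. This point belongs to $x+E$ and lies componentwise between $x$ and $y$. Repeat the argument from $x'$. $\square$

In Lemmas 2.3–2.6 we assume that $\operatorname{dom}f$ is finite.

LEMMA 2.3. *Let $\varphi_0,\varphi_1$ be finite-valued separable convex functions. Every minimizer of $f+\varphi_0$ is joined to every minimizer of $f+\varphi_1$ by a path along which $\varphi_1-\varphi_0$ is nonincreasing.*

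*Proof.* For $s\in[0,1]$, the function $g_s=f+(1-s)\varphi_0+s\varphi_1$ is integrally convex. Put $S_s=\arg\min g_s$. Fix $s$, and let $s'\neq s$ be close enough to $s$ that $g_{s'}(z)>g_{s'}(x)$ whenever $x\in S_s$ and $z\notin S_s$.

By Lemma 2.2, any point of $S_s$ is joined to any point of $S_{s'}$ by a path on which $g_{s'}$ is nonincreasing. This path stays in $S_s$, where $g_s$ is constant, so $(s'-s)(\varphi_1-\varphi_0)$ is nonincreasing on it. Reverse the path if $s'<s$. In both cases $\varphi_1-\varphi_0$ is nonincreasing as we pass from the smaller parameter to the larger.

By compactness there is a subdivision of $[0,1]$ in which each pair of consecutive parameters is of this kind. Concatenate the corresponding paths. $\square$

Define the *slope* at $x\in\operatorname{dom}f$ by $\sigma(x)=f(x)-\min_{d\in E}f(x+d)$. For $a\in E$ and $\lambda>0$ put

$$H_a(\lambda)=\max\{\langle a,z\rangle\mid z\in\arg\min(f-\lambda\langle a,\cdot\rangle)\}.$$

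Let $x^*$ be a minimizer of $f$. Comparing the optimality inequalities for two values of $\lambda$ shows that $H_a$ is nondecreasing and that

$$\langle a,x^*\rangle\le H_a(\lambda)\le\max_{z\in\operatorname{dom}f}\langle a,z\rangle. \tag{2.1}$$

These $3^n$ monotone functions will measure the progress of the algorithm.

LEMMA 2.4. *If $s>0$ and $\sigma(x)\le s$, then $f(z)\ge f(x)-s\|z-x\|_1$ for all $z$, and $\langle a,x\rangle\le H_a(2ns)$ for all $a\in E$.*

*Proof.* By Lemma 2.1, $x$ minimizes $f+s\|\cdot-x\|_1$. This is the first claim. By Lemma 2.3, there is a path from $x$ to a minimizer of $f-2ns\langle a,\cdot\rangle$ along which $2n\langle a,z\rangle+\|z-x\|_1$ is nondecreasing. Each step $d$ of this path satisfies $2n\langle a,d\rangle\ge-n$. Since $\langle a,d\rangle$ is an integer, it is nonnegative. $\square$

The next lemma gives an inequality in the opposite direction. Its proof rounds a dual vector one coordinate at a time, dividing the multiplier by three at each step.

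LEMMA 2.5. *Let $x\in\mathbf Z^V$, $\lambda>0$, and $y\in\arg\min(f+\lambda\|\cdot-x\|_1)$. Then there exists $a\in E$ such that*

$$H_a(\lambda/3^n)\le\langle a,x\rangle-\|y-x\|_1 .$$

*Proof.* We may assume $x=\mathbf 0$ and $V=\{1,\dots,n\}$. We choose $a(1),\dots,a(n)$ in turn. Put

$$\lambda_k=\lambda/3^k,\qquad G_k(z)=\sum_{v\le k}a(v)z(v)-\sum_{v>k}|z(v)|.$$

The point $z^0=y$ minimizes $f-\lambda_0G_0$. Given a minimizer $z^{k-1}$ of $f-\lambda_{k-1}G_{k-1}$, we shall choose $a(k)$ so that

$$G_k(z^k)\le G_{k-1}(z^{k-1})\quad\text{for every }z^k\in\arg\min(f-\lambda_kG_k). \tag{2.2}$$

The lemma follows, since $G_0(y)=-\|y\|_1$ and $G_n=\langle a,\cdot\rangle$.

Write $G_{k-1}(z)=A(z)-|z(k)|$, where $A$ is separable concave, and put

$$\psi(t)=\min\{f(z)-\lambda_{k-1}A(z)\mid z(k)=t\}\qquad(t\in\mathbf Z).$$

The function $\psi$ is convex. Indeed, $f-\lambda_{k-1}A$ is integrally convex, and $w(k)=t\in\mathbf Z$ implies $z(k)=t$ for all $z\in N(w)$.

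The integer $t^\circ=z^{k-1}(k)$ minimizes $\psi(t)+\lambda_{k-1}|t|$. Hence there is $\theta\in[-1,1]$ such that $\theta t^\circ=-|t^\circ|$ and $t^\circ$ minimizes $\psi(t)-\lambda_{k-1}\theta t$. Consequently $z^{k-1}$ minimizes $f+\varphi_0$, where

$$\varphi_0(z)=-\lambda_{k-1}\big(A(z)+\theta z(k)\big).$$

Let $a(k)$ be an integer nearest to $\theta$. If $t^\circ\ne0$, then $a(k)=\theta$. In all cases, therefore, $G_k(z^{k-1})=G_{k-1}(z^{k-1})$.

Apply Lemma 2.3 with $\varphi_1=-\lambda_kG_k$. It gives a path from $z^{k-1}$ to any prescribed $z^k$ along which

$$\frac{\varphi_1(z)-\varphi_0(z)}{2\lambda_k}=G_k(z)+\frac32\big(\theta-a(k)\big)z(k)$$

is nonincreasing. The last term changes by at most $3/4$ in one step. Since $G_k$ is integer-valued, it is itself nonincreasing along the path. This proves (2.2). $\square$

Let $x_0,x_1,\dots$ be the iterates of the algorithm. For $w=(x_t+x_{t+2})/2$ we have $N(w)\subseteq x_t+E$, and hence

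$$f(x_{t+1})\le\tilde f(w)\le\tfrac12\big(f(x_t)+f(x_{t+2})\big).$$

Thus $\sigma(x_t)=f(x_t)-f(x_{t+1})$ is nonincreasing in $t$. For $i\in\mathbf Z$, the iterations with $2^{i-1}<\sigma(x_t)\le2^i$ are therefore consecutive. We call them *phase $i$* and denote their number by $\tau_i$. Put

$$\ell=\lceil\log_2(8n^23^n)\rceil,\qquad h_a(i)=H_a(2n\cdot2^i).$$

LEMMA 2.6. *If phase $i$ is nonempty and starts at $x$, there exists $a\in E$ such that*

$$h_a(i-\ell)+\tau_i/4<\langle a,x\rangle\le h_a(i). \tag{2.3}$$

*Proof.* Put $s=2^i$ and $\lambda=s/(4n)$. Let $y$ minimize $f+\lambda\|\cdot-x\|_1$, and let $w$ be the point at which the phase ends. We have $f(w)<f(x)-\tau_is/2$ and $\|w-x\|_1\le n\tau_i$. Therefore

$$f(y)\le f(w)+\lambda\|w-x\|_1<f(x)-\tau_is/4 .$$

Lemma 2.4 gives $\|y-x\|_1>\tau_i/4$. Take $a$ from Lemma 2.5. The left inequality in (2.3) follows from $2n\cdot2^{i-\ell}\le\lambda/3^n$, and the right one from Lemma 2.4. $\square$

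For each nonempty phase we fix one such $a$ and call it the *label* of the phase.

THEOREM 2.7. *For an integrally convex function $f$ with finite $K_f$, steepest descent with arbitrary tie-breaking takes at most $2\ell\,3^nK_f$ iterations. This is $\mathrm O(n3^nK_f)$, and hence $\mathrm O(n^23^nK_f^\infty)$.*

*Proof.* By (2.3), the phases with label $a$ have total length at most $4\sum_{i\in\mathbf Z}(h_a(i)-h_a(i-\ell))$. This sum splits into $\ell$ telescoping sums. By (2.1), the total length is at most

$$4\ell\max_{z\in\operatorname{dom}f}\langle a,z-x^*\rangle .$$

The bounds for $a$ and $-a$ add up to at most $4\ell K_f$. There are $(3^n-1)/2$ such pairs, and $\mathbf 0$ is never a label. $\square$

The same inequalities give a bound in terms of the distance to a minimizer, with a much larger coefficient.

THEOREM 2.8. *Let $f$ be an integrally convex function with a minimizer $x^*$ and a possibly unbounded effective domain. Steepest descent with arbitrary tie-breaking takes at most $(1+4n(\ell+1))^{\ell3^n}\|x^\circ-x^*\|_1$ iterations.*

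*Proof.* Given a finite initial part of a run, restrict $f$ to a box containing that part and $x^*$. This reduces the claim to the case of a finite domain.

Let $\rho_i$ be the $\ell_1$-distance from the first point of phase $i$ to $x^*$. By (2.1) and (2.3), $\tau_i\le4\rho_i$. Let $i(a)$ be the index of the first phase with label $a$. Call a phase $i$ with label $a$ *early* if $i>i(a)-\ell$. There are at most $\ell3^n$ early phases. The other phases with label $a$ have total length at most

$$4\sum_{i\le i(a)-\ell}\big(h_a(i)-h_a(i-\ell)\big)\le4\ell\big(h_a(i(a)-\ell)-\langle a,x^*\rangle\big)\le4\ell\rho_{i(a)} .$$

Charge their iterations to phase $i(a)$, and charge each early phase with its own iterations. An early phase $i$ receives a charge of at most $4(\ell+1)\rho_i$.

Let $T_j$ be the total charge of the first $j$ early phases, and put $u_j=\|x^\circ-x^*\|_1+nT_j$. At most $T_j$ iterations precede the next early phase, so that phase starts within distance $u_j$ of $x^*$. Hence $u_{j+1}\le(1+4n(\ell+1))u_j$, and the claim follows. $\square$

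## 3. Lower bound.

THEOREM 3.1. *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $K\ge16000$, there exist an integer-valued integrally convex function $f$ with $\operatorname{dom}f\subseteq\{0,\dots,K\}^n$ and an initial point from which steepest descent takes at least $2^{\varepsilon n}K$ iterations. In each of these iterations the direction in step S1 is unique.*

The trajectory passes through exponentially many time slots, each of length $\Theta(K)$. The variables move in blocks of two kinds, $Y$ and $Z$. In slot $i$, the $Z$-blocks of index $i$ drive up $Y$-blocks of later indices. Each of these in turn raises a $Z$-block and holds it up during its own slot. Coordinates are reused through nearly disjoint sets, so that the terms of $f$ used earlier do not become positive again. Capacity constraints limit which terms can be at a breakpoint simultaneously, and this yields integral convexity.

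### 3.1. Construction.

Fix integers $\kappa\ge6$ and $\nu\ge1$, and put

$$k=50\kappa,\qquad m=2^\kappa,\qquad P=1031\nu,\qquad\delta=32\nu .$$

**Variables.** Among the words in $\{1,\dots,300\}^k$, the fraction that agree with a given word in at least $\kappa$ positions is at most $\binom k\kappa300^{-\kappa}\le(50\mathrm e/300)^\kappa<2^{-\kappa}$. Choose $m$ words greedily and take their graphs. This gives subsets $X_1,\dots,X_m$ of a set $W$ of size $300k$ with

$$|X_j|=k,\qquad|X_j\cap X_{j'}|\le k/50\quad(j\ne j'). \tag{3.1}$$

A *cell* is a triple $c=(l,r,q)$, where $l\neq r$ are residues modulo $32$ and $q\in\{1,\dots,2000\}$. Its *type* is $l$ and its *partner* is $\bar c=(r,l,q)$. There are $C=32\cdot31\cdot2000$ cells. All congruences between indices and types are modulo $32$.

A cell is *long* if $l-r\equiv1$, $2$, or $3$, and *short* otherwise. Put $D_c=\{7,\dots,22\}$ for a long cell and $D_c=\{1,2,3\}$ for a short cell. Then

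$$\{l,r\},\quad l-D_c,\quad r-D_{\bar c}\quad\text{are pairwise disjoint modulo }32. \tag{3.2}$$

If both cells are short, this holds because $l$ and $r$ have cyclic distance at least four. If $c$ is long, then $\bar c$ is short and $r=l-d$ with $1\le d\le3$. Subtracting the three sets from $l$ gives $\{0,d\}$, $\{7,\dots,22\}$, and $\{d+1,d+2,d+3\}$, which are disjoint. The case of long $\bar c$ is symmetric.

For each cell $c$, let $W_c$ be a copy of $W$ and let $U_c$ consist of two further copies. The ground set $V$ is the disjoint union of these sets, so $|V|=900kC$.

Whenever we write a pair $(j,c)$, the integer $j$ is congruent to the type of $c$. For $1\le j\le m$, let $Z_{j,c}\subseteq W_c$ be the copy of $X_j$, and let $Y_{j,c}\subseteq U_c$ be the union of its two copies. Thus $|Z_{j,c}|=k$ and $|Y_{j,c}|=2k$.

**Heights of the $Y$-blocks.** Heights are defined for all $j\in\mathbf Z$ and all times $t\in\mathbf Z$. *Step $t$* is the interval $[t,t+1]$. Put

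$$I_i=[\,iP-1000\nu,\ iP\,].$$

The height $y_{j,c}(t)$ is initially zero. It rises by one in each step contained in some $I_i$ with $j-i\in D_c$. In every other step it falls by one, unless it is zero.

The $e$th rise ends at height $(969e+31)\nu$, and consecutive rises are separated by a fall of $31\nu$. This gives the following table, which also defines $b_c$, $\theta_c$, and $s_{j,c}$.

| | short $c$ | long $c$ |
|---|---|---|
| $b_c$ | $3000\nu$ | $16000\nu$ |
| $y_{j,c}(jP)$ | $1907\nu$ | $8318\nu$ |
| $\theta_c=y_{j,c}(jP)-\delta/2$ | $1891\nu$ | $8302\nu$ |
| first time $s_{j,c}$ at which $y_{j,c}=\theta_c$ | $(j-2)P-78\nu$ | $(j-14)P-450\nu$ |

The time $s_{j,c}$ falls in the second rise for a short cell and in the ninth for a long cell. The next local minima are $1938\nu$ and $8721\nu$, respectively. We therefore have the following properties.

(Y1) $0\le y_{j,c}<b_c$, and $y_{j,c}$ vanishes outside the open interval $((j-23)P,(j+9)P)$. For fixed $c$ these intervals are disjoint.

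(Y2) $y_{j,c}\le\theta_c$ up to time $s_{j,c}$. It rises during the next $\delta$ steps, is at least $\theta_c+\delta/2$ on $[s_{j,c}+\delta,jP]$, and falls steadily to zero after time $jP$.

**Heights of the $Z$-blocks.** Put $J_{j,c}=[s_{j,c},jP]$. Consider a step and a pair of partners $\{c,\bar c\}$. For each of the two cells, at most one of its intervals contains the step. Among the pairs $(j,c')$ with $c'\in\{c,\bar c\}$ whose interval contains the step, the one with the smallest $j$ is the *owner*. There may be no owner.

The height $z_{j,c}(t)$ is initially zero. When $(j,c)$ is the owner, it rises by one unless it equals $\delta$. Otherwise it falls by one unless it is zero.

LEMMA 3.2. *Let $c=(l,r,q)$.*

(a) *The height $z_{j,c}$ vanishes outside $(s_{j,c},jP+\delta)\subseteq((j-15)P,jP+\delta)$. For fixed $c$ the latter intervals are disjoint.*

(b) *The sum of all $z$-heights of $c$ and $\bar c$ is at most $\delta$. It equals $\delta$ at both ends of any step contained in two intervals $J_{j,c}$ and $J_{j',\bar c}$.*

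(c) *For $(j-1)P\le t\le jP$,*

$$z_{j,c}(t)=\begin{cases}\delta&(r\not\equiv j-1),\\ \min\{\delta,\ t-(j-1)P\}&(r\equiv j-1).\end{cases}$$

*Moreover, $z_{j,c}(jP+w)=\delta-w$ for $0\le w\le\delta$.*

*Proof.* Part (a) is immediate. In particular, each cell has at most one positive $z$-height at a time.

When the owner rises, the height in the other cell falls or is already zero. Hence the sum never exceeds $\delta$. Once it equals $\delta$, it stays so as long as there is an owner.

All endpoints of the intervals $J_{j,c}$ are congruent to $0$, $-78\nu$, or $-450\nu$ modulo $P$. Distinct endpoints are thus more than $\delta$ apart. The two intervals in (b) have different left endpoints, by the table and because $j\ne j'$. During the $\delta$ steps before the later left endpoint there is therefore a fixed owner, which reaches height $\delta$. This proves (b).

If $r\not\equiv j-1$, all intervals of $c$ and $\bar c$ with index less than $j$ end by time $(j-2)P$. Since $s_{j,c}<(j-2)P$, the pair $(j,c)$ is the owner throughout $[(j-2)P,jP]$. If $r\equiv j-1$, this argument applies to $(j-1,\bar c)$, which has height $\delta$ at time $(j-1)P$. Then $z_{j,c}((j-1)P)=0$, and $(j,c)$ is the owner throughout $[(j-1)P,jP]$. In neither case is $(j,c)$ the owner after time $jP$. This proves (c). $\square$

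**The function.** Let $\mathcal P\subseteq\mathbf R^V$ be the polytope defined by the following constraints for all cells $c$:

$$\begin{aligned}&0\le x(v)\le b_c\quad(v\in U_c),&&x(U_c)\le2kb_c,\\ &0\le x(v)\le\delta\quad(v\in W_c),&&x(W_c\cup W_{\bar c})\le k\delta.\end{aligned}$$

We call those on the right the *capacity constraints*. For $1\le i\le m$ define the *deficit*

$$\Delta_i(x)=\sum_{c\text{ of type }i}\big(k\delta-x(Z_{i,c})\big).$$

Each of its $62000$ terms is nonnegative on $\mathcal P$. We use two families of affine *forms*:

$$\begin{aligned}R_{j,c}(x)&=x(Y_{j,c})-x(Z_{j,c})-2k\theta_c&&(1\le j\le m),\\ Q_{i,j,c}(x)&=2k\,y_{j,c}(iP)-x(Y_{j,c})-\Delta_i(x)&&(1\le i<j\le m,\ \ j-i\in D_c).\end{aligned}$$

For given $i$ and $c$ there is at most one form $Q_{i,j,c}$. Put

$$\beta_j=(C+2)^{2(m-j)+2},\qquad\gamma_i=(C+2)^{2(m-i)+1}.$$

For $x\in\mathcal P$ define

$$\bar f(x)=x(V)+\sum_{j,c}\beta_j\max\{R_{j,c}(x),0\}+\sum_{i,j,c}\gamma_i\max\{Q_{i,j,c}(x),0\}, \tag{3.3}$$

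and let $\bar f=+\infty$ outside $\mathcal P$. This is a convex function. Our function $f$ is its restriction to $\mathbf Z^V$.

### 3.2. Integral convexity.

LEMMA 3.3. *Let $x\in\mathcal P$.*

(a) *For each cell $c$, at most one $j$ satisfies $R_{j,c}(x)\ge0$.*

(b) *If $Q_{i,j,c}(x)\ge0$, then $\Delta_i(x)<1000k\delta$. The latter inequality holds for at most one $i$.*

*Proof.* (a) If two indices $j,j'$ had this property, (3.1) would give

$$4k\theta_c\le x(Y_{j,c})+x(Y_{j',c})\le x(U_c)+x(Y_{j,c}\cap Y_{j',c})\le2kb_c\cdot\tfrac{51}{50}.$$

Thus $\theta_c\le0.51\,b_c$, contrary to the table.

(b) By (Y1), $\Delta_i(x)\le2k\,y_{j,c}(iP)<32000k\nu=1000k\delta$. It remains to show that $\Delta_i(x)+\Delta_{i'}(x)\ge2000k\delta$ for $i\ne i'$.

If $i\not\equiv i'$, each of the $2000$ pairs of partners of types $i$ and $i'$ contributes at least $k\delta$, by its capacity constraint. If $i\equiv i'$, each of the $62000$ cells of that type contributes at least $\frac{49}{50}k\delta$, by (3.1) and the capacity constraint. $\square$

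We use two classical facts on total unimodularity.

- The incidence matrix of the union of two laminar families is totally unimodular [13, Theorem 41.11].
- A matrix is totally unimodular if and only if every subset of its rows can be signed so that their sum is a $\{-1,0,1\}$-vector (Ghouila-Houri; see [12, Theorem 19.3]).

The second fact implies a gluing rule. Partition the columns of a matrix into *groups*, and join a row to a group if it has a nonzero entry there. *If this bipartite graph is a forest and the submatrix of each group is totally unimodular, then so is the whole matrix.* Indeed, given a subset of rows, choose a suitable signing for each group. Order the groups so that each shares at most one row with the union of its predecessors. Reversing the signing of a group when necessary makes all the signings consistent.

LEMMA 3.4. *The function $f$ is integrally convex.*

*Proof.* We show that $\tilde f=\bar f$. Convexity gives $\tilde f\ge\bar f$. For $w\in\mathcal P$, let $\Pi$ be the polytope of points $x\in\mathcal P$ such that

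- $\lfloor w\rfloor\le x\le\lceil w\rceil$,
- the forms nonnegative at $w$ are nonnegative at $x$, and
- the other forms are nonpositive at $x$.

Then $w\in\Pi$ and $\bar f$ is affine on $\Pi$. If all vertices of $\Pi$ are integral, they belong to $N(w)$, and $\tilde f(w)\le\bar f(w)$ follows.

A vertex $x$ of $\Pi$ is determined by equations with integer data. These come from coordinate bounds, capacity constraints, and forms vanishing at $x$. Coordinate bounds are unit rows and do not affect total unimodularity, so we consider only the other rows.

By Lemma 3.3, at most one $R$-form vanishes for each cell, and all vanishing $Q$-forms have the same first index $i$. If there are such $Q$-forms, introduce a variable $u$ with the defining row

$$\sum_{c\text{ of type }i}x(Z_{i,c})-u=0,$$

and rewrite their equations as $u-x(Y_{j,c})=\text{constant}$. We apply the gluing rule to the groups $\{u\}$, $U_c$, and $W_c\cup W_{\bar c}$.

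The group $\{u\}$ is a single $\{-1,0,1\}$-column. On each other group, the nonzero rows are, up to sign, characteristic vectors of sets. The capacity row and the $R$-rows give a laminar family, since two $R$-rows meeting $W_c\cup W_{\bar c}$ do so in different cells. There is at most one further row, namely a $Q$-row on $U_c$ or the defining row on $W_c\cup W_{\bar c}$. Hence every group has a totally unimodular submatrix.

It remains to check that the graph is a forest. The three groups and the $R$-rows of a pair of partners form a subgraph of the path

$$U_c\ -\ R_{j,c}\ -\ (W_c\cup W_{\bar c})\ -\ R_{j',\bar c}\ -\ U_{\bar c},$$

and the capacity rows are leaves attached to it. The group $\{u\}$, the defining row, and the $Q$-rows form a star. For $c=(l,r,q)$, this star has an edge

- to $W_c\cup W_{\bar c}$ only if $i\in\{l,r\}$,
- to $U_c$ only if $i\in l-D_c$, and
- to $U_{\bar c}$ only if $i\in r-D_{\bar c}$,

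all modulo $32$. By (3.2), at most one edge joins the star to each pair of partners. The graph is therefore a forest. The system is totally unimodular, and $x$ is integral. $\square$

### 3.3. The trajectory.

For integers $t$ with $9P\le t\le(m-22)P$, put

$$x_t=\sum_{j=1}^m\ \sum_{c\text{ of type }j}\big(y_{j,c}(t)\chi_{Y_{j,c}}+z_{j,c}(t)\chi_{Z_{j,c}}\big).$$

In this range all heights with $j\notin\{1,\dots,m\}$ vanish. By (Y1) and Lemma 3.2, each set $U_c$ or $W_c$ carries at most one block of positive height, and $x_t\in\mathcal P$.

On the closure of the interval in (Y1) we have $x_t(Y_{j,c})=2k\,y_{j,c}(t)$. Outside that open interval, (3.1) gives $x_t(Y_{j,c})\le2kb_c/50<2k\theta_c$. Similarly, $x_t(Z_{j,c})=k\,z_{j,c}(t)$ on $[(j-15)P,jP+\delta]$, and $x_t(Z_{j,c})\le k\delta/50$ elsewhere.

LEMMA 3.5. *The value $R_{j,c}(x_t)$ is nonnegative for $t\in J_{j,c}$ and nonpositive for $t$ outside the interior of $J_{j,c}$. The same holds for $Q_{i,j,c}(x_t)$ and the interval $I_i$.*

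*Proof.* Write $s=s_{j,c}$. For $s\le t\le jP+\delta$ we have

$$R_{j,c}(x_t)/k=2\big(y_{j,c}(t)-\theta_c\big)-z_{j,c}(t).$$

By (Y2) and Lemma 3.2, this is at least $2(t-s)-(t-s)\ge0$ on $[s,s+\delta]$, and at least $\delta-\delta=0$ on $[s+\delta,jP]$. At $t=jP+w$ with $0\le w\le\delta$, it equals $(\delta-2w)-(\delta-w)\le0$. For $t\le s$ or $t\ge jP+\delta$ we have $x_t(Y_{j,c})\le2k\theta_c$, so the form is nonpositive.

For $Q=Q_{i,j,c}(x_t)$ we distinguish five ranges. In the first three we compute $\Delta_i$ from Lemma 3.2(c). We also use that $y_{j,c}$ rises throughout $I_i$ and changes by at most one in any step.

1. Let $t=iP-1000\nu+w$ with $0\le w\le1000\nu$. Then $Q=2k(1000\nu-w)-2000k\max\{\nu-w,0\}$. This is nonnegative and vanishes at both ends.

2. Let $t=iP-1000\nu-w$ with $0\le w\le31\nu$. Then $Q\le2k(1000\nu+w)-2000k(\nu+w)\le0$.

3. Let $t=iP+w$ with $0\le w\le\delta$. Then $Q\le2kw-62000kw\le0$.

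4. Let $(i-15)P\le t\le(i-1)P$. Choose $i'$ with $i-14\le i'\le i-1$ and $t\in[(i'-1)P,i'P]$. Then $i\not\equiv i'$ and $i\not\equiv i'-1$. By Lemma 3.2(c), the $2000$ cells $(i',i,q)$ have $z$-height $\delta$, so their partners have $z$-height zero. Thus $\Delta_i(x_t)\ge2000k\delta$, and $Q<0$ by Lemma 3.3(b).

5. At all other times $\Delta_i(x_t)\ge62000\cdot\frac{49}{50}k\delta$, and again $Q<0$. $\square$

LEMMA 3.6. *For $9P\le t<(m-22)P$, the point $x_{t+1}$ is the unique minimizer of $f$ on $x_t+E$, and $x_{t+1}\ne x_t$.*

*Proof.* Call $R_{j,c}$ *active* if step $t$ is contained in $J_{j,c}$, and call $Q_{i,j,c}$ active if it is contained in $I_i$. In this range of $t$, every pair $(j,c)$ whose interval contains the step has $1\le j\le m$. Likewise, if $I_i$ contains the step, then $1\le i\le m-22$. Hence every rise prescribed in this step corresponds to an active form.

Let $L(x)$ be $x(V)$ plus the sum of the active forms with their weights in (3.3). Then $L$ is affine and $f\ge L$. By Lemma 3.5, $f(x_{t+1})=L(x_{t+1})$. It therefore suffices to show that $x_{t+1}$ uniquely minimizes $L$ on $\mathcal P\cap(x_t+E)$. This problem separates over the sets $U_c$ and $W_c\cup W_{\bar c}$. Since the time intervals in (Y1) and Lemma 3.2(a) are disjoint, the active forms involve at most one block in each $U_c$ and at most one in each $W_c$.

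*The set $U_c$.* If $Q_{i,j,c}$ is active, the coefficients of $L$ on $Y_{j,c}$ are at most $1-\gamma_i+\beta_j$. This is negative because $i<j$. All other coefficients on $U_c$ are positive. The unique best move raises the coordinates with negative coefficients and lowers the others unless they are zero. This is the move to $x_{t+1}$, which is feasible.

*The set $W_c\cup W_{\bar c}$.* At most $C$ of the $Q$-forms are active. If $R_{j,c}$ is active, the coefficients on $Z_{j,c}$ therefore have a common value in

$$[\,1-\beta_j,\ 1-\beta_j+C\gamma_j\,]=[\,1-\beta_j,\ 1-2\gamma_j\,]. \tag{3.4}$$

This value is negative. The same holds for $\bar c$, and all remaining coefficients are positive. If at most one $R$-form of the two cells is active, we conclude as for $U_c$, taking the upper bound $\delta$ into account.

Suppose that two are active. Let $Z$ be the block of the owner and $Z'$ the other block, with indices $j<j'$ and coefficients $-p$ and $-p'$. Since $2\gamma_j>\beta_{j'}$, (3.4) gives $p>p'>0$. On $W_c\cup W_{\bar c}$, the linear part of $L$ can be written as

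$$-(p-p')\,x(Z)-p'\,x(W_c\cup W_{\bar c})+\sum_{v\notin Z\cup Z'}p_vx(v),\qquad p_v>0.$$

The point $x_{t+1}$ minimizes all three terms. It makes every coordinate of $Z$ as large as possible, fills the capacity by Lemma 3.2(b), and vanishes outside $Z\cup Z'$. Any minimizer $x$ thus agrees with $x_{t+1}$ outside $Z'$ and satisfies $x(Z')=x_{t+1}(Z')$. On $Z'$, every coordinate of $x_{t+1}$ has the least value allowed in $\mathcal P\cap(x_t+E)$. Hence $x=x_{t+1}$ there as well.

Finally, some $y$-height is positive at every time, and a positive $y$-height changes in every step. Thus $x_{t+1}\ne x_t$. $\square$

*Proof of Theorem* 3.1. Take $\nu=\lfloor K/16000\rfloor$ and $\kappa=\lfloor n/(45000C)\rfloor$. Add $n-|V|$ variables fixed at zero. The function $f$ is integer-valued, its domain lies in $\{0,\dots,K\}^n$, and it is integrally convex by Lemma 3.4.

Start from $x^\circ=x_{9P}$. By Lemma 3.6, the algorithm follows the points $x_t$, without a tie, for

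$$(m-31)P\ge(2^\kappa-31)K/32$$

iterations. Since $C$ is an absolute constant, this is at least $2^{\varepsilon n}K$ for some $\varepsilon>0$ and all large $n$. $\square$

## 4. Discussion.

### 4.1. Dependence on function values.

Suppose that $f$ is integer-valued with $1\le K_f^\infty\le K$, and let $M=f(x^\circ)-\min f\ge1$. For $w=x+(x^*-x)/K$ we have $N(w)\subseteq x+E$. By the usual convexity argument, each iteration multiplies the optimality gap by at most $1-1/K$. The number of iterations is therefore at most $1+K\ln M$.

Large function values are thus necessary in Theorem 3.1. The function (3.3) has $\ln M=\mathrm O(m+\log K)$ and needs $\Omega(mK)$ iterations. When $m\ge\log K$, it attains the bound $1+K\ln M$ up to a constant factor.

### 4.2. Remaining questions.

By Lemma 2.2, a minimizer can always be reached by a nonincreasing path of at most $K_f$ steps. The exponential factor comes from the greedy choice of direction.

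Our constants have not been optimized, and the construction gives only $\varepsilon$ of about $10^{-11}$. The true base of the exponential remains open. In the distance bound of Theorem 2.8, the coefficient must be at least exponential in $n$ by Theorem 3.1, while our estimate is doubly exponential. We also do not know whether the scheme can take exponentially many iterations on a sum of two M-convex functions with a domain of polynomial $\ell_\infty$-size.

## REFERENCES

[1] M.-F. Balcan and N. J. A. Harvey, *Submodular functions: Learnability, structure, and optimization*, SIAM J. Comput., 47 (2018), pp. 703–754.

[2] P. Favati and F. Tardella, *Convexity in nonlinear integer programming*, Ricerca Operativa, 53 (1990), pp. 3–44.

[3] V. Kolmogorov and A. Shioura, *New algorithms for convex cost tension problem with application to computer vision*, Discrete Optim., 6 (2009), pp. 378–393.

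[4] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella, *Scaling, proximity, and optimization of integrally convex functions*, Math. Program., 175 (2019), pp. 119–154.

[5] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella, *Discrete midpoint convexity*, Math. Oper. Res., 45 (2020), pp. 99–128.

[6] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[7] K. Murota, *On steepest descent algorithms for discrete convex functions*, SIAM J. Optim., 14 (2003), pp. 699–707.

[8] K. Murota and A. Shioura, *Exact bounds for steepest descent algorithms of L-convex function minimization*, Oper. Res. Lett., 42 (2014), pp. 361–366.

[9] K. Murota and A. Tamura, *Integrality of subgradients and biconjugates of integrally convex functions*, Optim. Lett., 14 (2020), pp. 195–208.

[10] K. Murota and A. Tamura, *Discrete Fenchel duality for a pair of integrally convex and separable convex functions*, Jpn. J. Ind. Appl. Math., 39 (2022), pp. 599–630.

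[11] K. Murota and A. Tamura, *Recent progress on integrally convex functions*, Jpn. J. Ind. Appl. Math., 40 (2023), pp. 1445–1499.

[12] A. Schrijver, *Theory of Linear and Integer Programming*, John Wiley and Sons, Chichester, 1986.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer-Verlag, Berlin, 2003.

[14] A. Shioura, *M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system*, Math. Oper. Res., 47 (2022), pp. 1566–1611.

[15] A. Tamura and K. Tsurumi, *Directed discrete midpoint convexity*, Jpn. J. Ind. Appl. Math., 38 (2021), pp. 1–37.
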